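# Reacting Within the Episode: Bounded and Logarithmic Regret in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning in episodic Markov decision processes (MDPs), the adversary's losses are frozen during an episode, and the learner sees each loss as it is paid. O-REPS and its successors nevertheless commit to a policy when the episode starts. We ask what this commitment costs if the same loss can be met twice in one episode. For known MDPs whose expected episode length does not depend on the policy, we prove a classification. Committed learners suffer regret $\Omega(\sqrt T)$ over $T$ episodes in every nontrivial MDP. For learners that react, the minimax regret is either $O(1)$ or $\Theta(\sqrt T)$ with full information, and either $O(\log T)$ or $\Theta(\sqrt T)$ with bandit feedback. Two conditions on the edges of the occupancy polytope decide the case. Both fast rates hold whenever the start state is revisited with probability at least $\rho>0$ from every state under every policy. The full information regret is then at most $2L|\mathcal X|\log|\mathcal A|/\rho$, where $L$ bounds the expected episode length. This is optimal up to a factor of order $\log|\mathcal A|$.

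## 1 Introduction

We consider a learner that acts in a known finite MDP for $T$ episodes while an oblivious adversary changes the losses between episodes. Its regret is its expected total loss minus that of the best fixed policy.

Online learning in MDPs with changing losses was introduced by Even-Dar et al. [9], and the layered episodic case was treated by Neu et al. [13]. Zimin and Neu [17] obtained nearly optimal bounds of order $\sqrt T$ with O-REPS, a mirror descent method on occupancy measures. Their approach has been extended to MDPs with loops [15, 7] and, with minimax guarantees, to unknown transitions [12]. Logarithmic regret is known under stochastic assumptions on the losses [11].

In the protocol of [17], each loss is observed before the next action is chosen. The analysis then replaces the choice of actions by the choice of one occupancy measure per episode, so observations are never used in the episode that produces them. We ask *for which MDPs this replacement changes the rate of the regret*. The question arises as soon as a loss can recur, either because the MDP has loops or because its layers are time-stamped copies of the same states.

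Our results are the following.

- Theorem 1 characterizes the MDPs with regret $o(\sqrt T)$ under each type of feedback. In all of them the regret is bounded or logarithmic.
- Theorem 2 gives explicit bounds when the start state can always be revisited. These cover almost every transition function with geometric episode lengths. One of them is attained by the O-REPS update itself, with a constant learning rate.
- Proposition 3 shows that the main constant in Theorem 2 is nearly optimal and that the logarithm is necessary. It also shows that bandit feedback can be exponentially more costly than full information.

The closest earlier idea is due to Bhaskara et al. [6]. They obtain bounded regret in online linear optimization when an oracle reveals, before play, the better of two proposed decisions. The gain from the oracle cancels the stability term of the regret, and we use the same cancellation. Our learner has no oracle. It pays for everything it observes, and it may be unable to undo a decision. The work lies in determining when the dynamics can supply such a gain, and in proving that nothing helps otherwise.

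Throughout, $\mathbf 1_i$ is the $i$th unit vector. Unless stated otherwise, asymptotic notation refers to $T\to\infty$ with the MDP fixed.

## 2 Problem definition

An MDP is a tuple $M=\{\mathcal X,\mathcal A,P,\phi\}$ with a start state $x_0$, from which all states are reachable. Each $P(\cdot|x,a)$ is a sub-probability distribution, whose missing mass ends the episode. We assume the following.

- There is a function $\lambda:\mathcal X\to[1,L]$ with $\lambda(x)=1+\sum_{x'}P(x'|x,a)\lambda(x')$ for all $(x,a)$. Thus the expected number of remaining steps is $\lambda(x)$, whatever the learner does.
- The known map $\phi:\mathcal X\times\mathcal A\to\{1,\dots,d\}$ gives each pair a *label*, and pairs with equal labels have equal losses.

The first assumption holds for layered MDPs and for MDPs that stop with probability $1/L$ after each step. The second is no restriction when $\phi$ is injective. The model of [17] is the layered case with injective $\phi$.

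---

**For** $t=1,\dots,T$:

1. The adversary fixes $\theta_t\in[0,1]^d$, which defines $\ell_t(x,a)=\theta_t(\phi(x,a))$.
2. Starting from $x_0$ and until the episode ends, the learner sees its state $x$, picks an action $a$, pays and observes $\ell_t(x,a)$, and moves according to $P$.
3. With *full information*, $\theta_t$ is now revealed. With *bandit feedback*, nothing more is revealed.

---

Figure 1: The learning protocol.

A *strategy* is any randomized rule for playing one episode. A *policy* is a strategy that ignores the losses of the current episode, and a learner is *committed* if it only uses policies. We write $\Pi$ for the set of deterministic stationary policies.

The occupancy measure $q$ of a policy gives the expected number of visits to each pair. It is standard [3] that these measures form the polytope $\Delta(M)$ of nonnegative solutions of

$$\sum_a q(x,a)=\mathbb I\{x=x_0\}+\sum_{x',a'}P(x|x',a')q(x',a'),\tag{1}$$

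and that $\Delta(M)$ is the convex hull of $\{q^\sigma:\sigma\in\Pi\}$. Summing $q$ over pairs with equal labels gives its *count vector* $z\in\mathbb R^d$. The count vectors form a polytope $K$, and they all have coordinate sum $\lambda(x_0)$. We exclude the trivial case where $K$ is a point.

For fixed $\theta$, a strategy behaves like a policy. It therefore has a count vector in $K$, which may now depend on $\theta$. If $z_t$ is the count vector in episode $t$, the regret is

$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\langle z_t,\theta_t\rangle-\min_{z\in K}\sum_{t=1}^T\langle z,\theta_t\rangle .$$

An edge $F=[v,v']$ of $K$ represents a tie between two policies. Let $S_F$ be the support of $v-v'$, that is, the labels whose losses break the tie. Let $E_F$ be the set of pairs visited by some policy with count vector in $F$. An *$F$-policy* uses only pairs in $E_F$, and $\pi_F$ is the one that chooses uniformly among the allowed actions. A state occurring in $E_F$ is *open* if two $F$-policies started there have different count vectors. Any state from which $\pi_F$ can reach an open state is itself open.

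**Definition.** The edge $F$ is *revocable* if every label in $S_F$ is carried by a pair in $E_F$ that moves to an open state with positive probability. It is *visible* if, with positive probability, a single episode of $\pi_F$ meets all labels in $S_F$.

Revocability says that each relevant loss can be seen while something remains to be decided. Visibility says that all relevant losses can be seen together.

A strategy *leaves* if it picks a pair outside $E_F$. Its *confined version* instead switches to $\pi_F$ at that moment.

**Lemma 1.** *Every occupancy measure supported on $E_F$ has its count vector in $F$. Moreover, there are $\gamma\in(0,1]$ and $\theta_F\in[1/4,3/4]^d$, with $\langle v-v',\theta_F\rangle=0$, such that whenever $\|\theta-\theta_F\|_\infty\le\gamma/(4L)$, the count vectors $z$ of any strategy and $\tilde z$ of its confined version satisfy*

$$\langle z-\tilde z,\theta\rangle\ge\frac\gamma2\,\mathbb P[\text{leave}].\tag{2}$$

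*Proof.* Take a vector whose set of minimizers over $K$ is $F$. Since coordinate sums are constant on $K$, we can scale and shift it to a vector $\theta_F\in[1/4,3/4]^d$ with the same property. Let $\Gamma(x,a)=Q^*(x,a)-V^*(x)\ge0$ be the optimality gaps under $\theta_F$. The loss of $q$ exceeds the minimum by $\langle q,\Gamma\rangle$. Hence $\Gamma$ vanishes on $E_F$, which proves the first claim.

If $x$ occurs in $E_F$ and $\Gamma(x,a)=0$, then $(x,a)\in E_F$, because one can follow $\pi_F$ to $x$, play $a$ and continue optimally. The first pair used outside $E_F$ therefore has a positive gap. Let $\gamma\le1$ be a positive lower bound on the positive gaps. Then $\langle z-\tilde z,\theta_F\rangle\ge\gamma\,\mathbb P[\text{leave}]$, while $\|z-\tilde z\|_1\le2L\,\mathbb P[\text{leave}]$. Together these give (2). $\square$

## 3 The algorithm: reactive O-REPS

Between episodes we use standard updates with a constant learning rate. Within an episode we use strategies that do better than the average of the policies they are built from.

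Let $\sigma,\sigma'\in\Pi$ have expected losses $V,V'$ under $\theta$. A *$B$-duel* between them is a strategy, together with a statistic $Y$ computed from the feedback, such that for every $\theta$

$$\mathbb EY=V-V',\qquad |Y|\le B,\qquad \text{expected loss}\le\frac{V+V'}2-\frac{\mathbb EY^2}B.\tag{3}$$

**Proposition 1.** *If all edges are revocable, there is a finite $B$ such that, with full information, any two policies in $\Pi$ have a $B$-duel. If all edges are also visible, the same holds with bandit feedback.*

*Proof.* Let $z,z'$ be the two count vectors. If they are equal, play $\sigma$ and set $Y=0$. Otherwise let $\bar z$ be their midpoint, and let $G$ be the smallest face of $K$ containing it. Then $z,z'\in G$, and $\bar z$ lies in the relative interior of $G$. The edges of a polytope span its direction space, so

$$z-z'=u_1+\dots+u_k,$$

where each $u_j\ne0$ is parallel to an edge $F_j$ of $G$. Put $g_j=\langle u_j,\theta\rangle$.

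For each $j$ and each $i\in S_{F_j}$, fix a pair in $E_{F_j}$ with label $i$ and an open successor $y$. Fix also two $F_j$-policies with different count vectors from $y$. Strategy $(j,i)$ follows $\pi_{F_j}$ until that pair is played and leads to $y$. It then knows $\theta(i)$, and continues with the two policies with probabilities $\theta(i)$ and $1-\theta(i)$.

The count vector of this strategy is a nonconstant affine function of $\theta(i)$, and it lies in $F_j$ by Lemma 1. It therefore equals

$$z_{ji}-\beta_{ji}\,\theta(i)\,u_j$$

for constants $z_{ji}\in F_j$ and $\beta_{ji}\ne0$. Exchanging the two continuations if necessary, we give $\beta_{ji}$ the sign of $u_j(i)$.

The duel runs each strategy $(j,i)$ with probability $\varepsilon u_j(i)/\beta_{ji}$ and each $\pi_{F_j}$ with probability $\varepsilon$. With the remaining probability it runs a fixed policy, chosen so that the constant parts of all the count vectors average to $\bar z$. Such a policy exists for small $\varepsilon>0$, because $\bar z$ is relatively interior to $G$. The resulting count vector is $\bar z-\varepsilon\sum_jg_ju_j$, so the expected loss is

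$$\frac{V+V'}2-\varepsilon\sum_jg_j^2 .$$

With full information take $Y=\sum_jg_j$, for which $Y^2\le k\sum_jg_j^2$.

With bandit feedback, let $p_j>0$ be the probability that $\pi_{F_j}$ meets all of $S_{F_j}$. If $\pi_{F_j}$ was run and this happened, then $g_j$ is known, and we set $Y=g_j/(\varepsilon p_j)$. Otherwise we set $Y=0$. This gives $\mathbb EY=V-V'$ and $\mathbb EY^2=\sum_jg_j^2/(\varepsilon p_j)$.

In both cases (3) holds for all large $B$, and there are finitely many pairs $\sigma,\sigma'$. $\square$

A sharper tool is available when the start state recurs. Let $\rho$ be the minimum, over all policies and initial states, of the probability of reaching $x_0$ after one or more steps.

**Proposition 2.** *Let $\rho>0$ and $c=\rho/L$. For every distribution $p$ on finitely many stationary policies, there is a strategy whose expected loss $W$ satisfies, for every $\theta$,*

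$$\frac1{1+cW}=\mathbb E_{\pi\sim p}\,\frac1{1+cV^\pi},\tag{4}$$

*where $V^\pi$ is the expected loss of $\pi$. In particular, $W\le\mathbb E_pV-\frac c2\operatorname{Var}_pV$.*

The strategy is a version of Robbins's rule of staying after a win and switching after a loss [14]. On returning to $x_0$, it redraws its policy with a probability that is linear in the losses just seen. The difficulty is that only the excursions that return can trigger a redraw, and they are a biased sample.

*Proof of Proposition 2.* Fix $\pi$. An *excursion* runs from $x_0$ until the next visit to $x_0$ or the end of the episode. In the first case it is *complete*. Let $r<1$ be the probability of completion, and let $\mu(e)$ be the expected number of visits to the pair $e$ in an excursion. Then $\langle\mu,\ell\rangle=(1-r)V^\pi$.

For a set $S$ of pairs, let $f(S)$ be the probability that the excursion meets $S$ and is complete. This function is monotone and submodular, and

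$$c\,\mu(S)\le\rho\,\mathbb P[\text{the excursion meets }S]\le f(S).$$

By Edmonds's theorem [8], a nonnegative vector obeying these inequalities is a convex combination of greedy vectors. The greedy vector of a list $e_1,\dots,e_m$ assigns $f(\{e_1,\dots,e_j\})-f(\{e_1,\dots,e_{j-1}\})$ to $e_j$ and zero to unlisted pairs. This difference is the probability that the excursion is complete and $e_j$ is the earliest entry of the list that it meets. Using a random list, we can therefore select at most one visited pair from a complete excursion, in such a way that each $e$ is selected with unconditional probability $c\mu(e)$.

The strategy draws $\pi\sim p$ and applies this selection after each complete excursion. If $e$ is selected, it redraws $\pi$ from $p$ with probability $\ell(e)$. An excursion under $\pi$ thus ends in a redraw with probability $c(1-r)V^\pi$. Let $W^\pi$ be the expected loss given the first draw, so that $W=\mathbb E_pW^\pi$. Then

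$$W^\pi=(1-r)V^\pi+rW^\pi+c(1-r)V^\pi(W-W^\pi).$$

Solving gives $W^\pi=(1+cW)V^\pi/(1+cV^\pi)$, and averaging gives (4).

Finally, $H=1+cW$ is the harmonic mean of $U=1+cV^\pi\in[1,2]$. Hence $\mathbb EU-H=\mathbb E[(U-H)^2/U]\ge\frac12\operatorname{Var}U$, which is the last claim. $\square$

We now describe the updates. Given a regularizer $R$ with Bregman divergence $D$, let $q_1$ minimize $R$ on $\Delta(M)$, and set

$$q_{t+1}=\arg\min_{q\in\Delta(M)}\big\{\eta\langle q,\hat\ell_t\rangle+D(q\|q_t)\big\}.\tag{5}$$

With $R(q)=\sum_e(q(e)\log q(e)-q(e))$, this is the O-REPS update.

**With bandit feedback** we use $R(q)=-\sum_e\log q(e)$. We combine the ellipsoidal sampling of Abernethy et al. [1] with a two-point estimate as in [2]. Let $N$ be the dimension of $\Delta(M)$. In episode $t$:

1. Draw $w$ uniformly from a basis of the direction space of $\Delta(M)$ that is orthonormal for $\sum_ew(e)w'(e)/q_t(e)^2$. Note that $q_t\pm w\in\Delta(M)$.
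2. Draw $\sigma,\sigma'\in\Pi$ with mean occupancy measures $q_t+w$ and $q_t-w$.
3. Run their duel, obtain $Y_t$, and apply (5) with $\hat\ell_t(e)=NY_t\,w(e)/(2q_t(e)^2)$.

**With full information** we also use exponential weights $p_t(\sigma)\propto\exp(-\eta\sum_{s<t}V_s^\sigma)$ on $\Pi$. We execute $p_t$ either by a duel between two independent draws or by Proposition 2.

## 4 Analysis

Our main result is the following classification.

**Theorem 1.** *The minimax regret of committed learners is $\Theta(\sqrt T)$ in every MDP, under either type of feedback. The minimax regret of unrestricted learners is as follows.*

| Edges of $K$ | Full information | Bandit feedback |
|---|---|---|
| all revocable, all visible | $O(1)$ | $O(\log T)$ |
| all revocable, some not visible | $O(1)$ | $\Theta(\sqrt T)$ |
| some not revocable | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

*Proof.* Exp3 [4] run on $\Pi$ is committed. It has regret $O(\sqrt T)$, since episode losses are nonnegative with second moment at most $2L^2$. It remains to prove the fast rates and the lower bounds.

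*Logarithmic regret.* Let $n=|\mathcal X||\mathcal A|$ and $\eta=1/(Bn^2)$. The usual one-step inequality for (5) is

$$\eta\langle q_t-q,\hat\ell_t\rangle\le D(q\|q_t)-D(q\|q_{t+1})+\sup_{q'\in\Delta(M)}\big\{\eta\langle q_t-q',\hat\ell_t\rangle-D(q'\|q_t)\big\}.\tag{6}$$

Put $y_e=\eta q_t(e)\hat\ell_t(e)$, so that $|y_e|\le1/2$. Dropping the flow constraints bounds the supremum by

$$\sum_e\big(y_e-\log(1+y_e)\big)\le\sum_ey_e^2=\frac{\eta^2N^2Y_t^2}4\le\frac{\eta Y_t^2}B.$$

Condition on the past. Since $\mathbb E[Y_t|w]=2\langle w,\ell_t\rangle$, expanding $q_t-q$ in the orthonormal basis gives $\mathbb E\langle q_t-q,\hat\ell_t\rangle=\langle q_t-q,\ell_t\rangle$. By (3), the expected loss of the episode is at most $\langle q_t,\ell_t\rangle-\mathbb EY_t^2/B$. The terms in $Y_t^2$ cancel, so the regret against $q$ is at most $D(q\|q_1)/\eta$.

Take $q=(1-1/T)q^*+q_1/T$, where $q^*$ is optimal. Then $D(q\|q_1)\le R(q)-R(q_1)\le n\log T$, and

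$$\mathfrak R_T\le Bn^3\log T+L.\tag{7}$$

*Bounded regret.* Suppose that $\eta\le1/L$ and that the expected loss in episode $t$ is at most $\mathbb E_{p_t}V_t-\eta\operatorname{Var}_{p_t}V_t$. Because $e^y\le1+y+y^2$ for $|y|\le1$, this is at most $-\eta^{-1}\log\mathbb E_{p_t}e^{-\eta V_t}$. These terms telescope, as in Vovk's aggregating algorithm [16], and give

$$\mathfrak R_T\le|\mathcal X|\log|\mathcal A|/\eta.\tag{8}$$

By (3) and Jensen's inequality, a duel between independent draws meets the requirement with $\eta=\min\{1/L,2/B\}$.

*Committed learners.* Let $\xi_t$ be independent uniform signs, and recall that $\mathbb E|\sum_t\xi_t|\ge\sqrt{T/2}$. Choose $v,v'\in K$ and $i$ with $v(i)\ne v'(i)$. Let $\theta_t(i)=(1+\xi_t)/2$, and give all other labels loss $1/2$. A committed learner has expected loss $\lambda(x_0)T/2$. The better of $v$ and $v'$ improves on this by $|v(i)-v'(i)|\,\mathbb E|\sum_t\xi_t|/4$ in expectation.

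*An edge that is not revocable.* Let $i\in S_F$ violate the definition for $F=[v,v']$. Set $\theta_t=\theta_F+\delta\xi_t\mathbf 1_i$ with $\delta=\gamma/(4L)$.

A confined strategy behaves independently of $\xi_t$ up to and including its first step with label $i$. After that step, the episode has ended or the state is not open. Its count vector therefore does not depend on $\xi_t$, and its expected loss is $\langle v,\theta_F\rangle$. By (2), no strategy does better. Comparing with the better endpoint gives regret at least $\frac\delta2|v(i)-v'(i)|\sqrt{T/2}$, even with full information.

*An edge that is not visible.* Consider bandit feedback. Write $u=v-v'$ and $S=S_F$. We have $|S|\ge2$, since the coordinates of $u$ sum to zero. For $\zeta\in\{-1,0,1\}^S$ let

$$\theta^\zeta=\theta_F+\delta\sum_{i\in S}\frac{\zeta_i}{u(i)}\mathbf 1_i,$$

with $\delta>0$ small enough for (2). Then $\langle u,\theta^\zeta\rangle=\delta\sum_i\zeta_i$.

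We draw $\zeta$ independently in each episode from one of three laws. The law $\nu_0$ is uniform on the vectors with sum zero. The law $\nu_\pm$ draws from $\nu_0$ with probability $1-\varepsilon$, and otherwise outputs $\pm\mathbf 1_j$ for a uniform $j\in S$. We show that no strategy is good for both $\nu_+$ and $\nu_-$, and that telling them apart is too expensive.

Fix a strategy for one episode. Let $r_+$ be its expected excess loss over $v'$ under $\nu_+$, and $r_-$ its expected excess loss over $v$ under $\nu_-$. Let $q^\zeta$ and $v'+s(\zeta)u$ be the occupancy measure and count vector of its confined version, where $s(\zeta)\in[0,1]$. By (2),

$$r_+\ge\frac{\varepsilon\delta}{|S|}\sum_js(\mathbf 1_j),\qquad r_-\ge\frac{\varepsilon\delta}{|S|}\sum_j\big(1-s(-\mathbf 1_j)\big).$$

Every confined trajectory misses some label $j\in S$, and so has the same probability under $\zeta=0$ and $\zeta=\pm\mathbf 1_j$. For either sign, $(\sum_jq^{\pm\mathbf 1_j}-q^0)/(|S|-1)$ is therefore nonnegative. It also satisfies (1) and is supported on $E_F$, so its count vector lies in $F$. This yields $\sum_js(\mathbf 1_j)\ge s(0)$ and $\sum_j(1-s(-\mathbf 1_j))\ge1-s(0)$. Consequently,

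$$r_+,r_-\ge0,\qquad r_++r_-\ge\varepsilon\delta/|S|.\tag{9}$$

Write the laws of the episode's feedback as $P_0$ and $P_\pm=(1-\varepsilon)P_0+\varepsilon Q_\pm$, and put $C=3^{|S|}$. On any proper subset of $S$, each $\pm\mathbf 1_j$ agrees with a vector in the support of $\nu_0$. A history that has missed a label of $S$ is thus at most $C$ times as likely under $Q_\pm$ as under $P_0$. This applies to whole episodes that do not leave, and to histories ending with the decision to leave.

Let $h=dQ_\pm/dP_0\le C$ on episodes that do not leave, and $h=0$ on the others. For $\varepsilon\le1/2$,

$$\begin{aligned}\mathrm{KL}(P_0\|P_\pm)&\le-\mathbb E_0\log\big(1+\varepsilon(h-1)\big)\\&\le\varepsilon\,Q_\pm[\text{leave}]+C^2\varepsilon^2\le C\varepsilon\,P_0[\text{leave}]+C^2\varepsilon^2 .\end{aligned}$$

Now take a learner whose regret is at most $\sqrt T$ on all sequences, since otherwise we are done. By (2), under $\nu_0$ it leaves in at most $2\sqrt T/\gamma$ episodes in expectation. Set $\varepsilon=\gamma/(32C\sqrt T)$. By the chain rule, both divergences over the whole interaction are at most $1/8$. By Pinsker's inequality, the interactions under $\nu_+$ and $\nu_-$ are within total variation distance $1/2$.

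Apply (9) conditionally on the history before each episode, and integrate against the minimum of the two laws of that history. The regrets under $\nu_+$ and $\nu_-$ then sum to at least $T\varepsilon\delta/(2|S|)=\Omega(\sqrt T)$. $\square$

All three rows occur.

- **Recurrent start state.** If $\rho>0$, every pair in $E_F$ lies on a cycle in $E_F$ through the open state $x_0$. These cycles can be concatenated, so $M$ is in the first row.
- **Layered, with distinct labels.** If a pair had an open successor, some nonzero multiple of $v-v'$ would be supported on later layers. The pair's label would then not be in $S_F$. So the model of [17] is in the last row.
- **Repeated passes.** Let an episode consist of $k\ge2$ passes through a layered MDP under the same losses. The start of the second pass is open, so all edges are revocable. With deterministic transitions, the two endpoints of an edge are paths that can be run in turn, which gives the first row. If instead one action leads to a fixed state and another to a random one of $k$ other states, we get the second row.

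For recurrent start states we can give explicit constants.

**Theorem 2.** *Assume $\rho>0$.*

*(a) With full information, exponential weights executed by Proposition 2 satisfies*

$$\mathfrak R_T\le\frac{2L|\mathcal X|\log|\mathcal A|}\rho .$$

*(b) Suppose that every policy visits every state with probability at least $\alpha>0$. With full information, O-REPS with $\hat\ell_t=\ell_t$ and $\eta=\rho\alpha/(2L|\mathcal X|)$ can be executed so that*

$$\mathfrak R_T\le\frac{2L^2|\mathcal X|\log(|\mathcal X||\mathcal A|)}{\rho\alpha}.$$

*(c) Suppose that every $\sigma\in\Pi$, with probability at least $\kappa>0$, completes a tour: it visits all states that it can reach and then returns to $x_0$. With bandit feedback, the algorithm of Section 3 achieves*

$$\mathfrak R_T\le2L\kappa^{-4}(|\mathcal X||\mathcal A|)^3\log T+L.$$

*Proof.* (a) Use (8) with $\eta=\rho/(2L)$.

(b) Let $\pi$ be the stationary policy generating $q_t$, and let $A=Q^\pi-V^\pi$ be its advantage function under $\ell_t$. Then $|A|\le L$, and $\langle q-q_t,\ell_t\rangle=\langle q,A\rangle$ for all $q\in\Delta(M)$.

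Let $\pi^{xa}$ play $a$ at $x$ and follow $\pi$ elsewhere. It visits $x$ an expected $m_{xa}=h_x/(1-r_{xa})\ge\alpha$ times, where $h_x$ is the probability of reaching $x$ and $r_{xa}$ is the probability of returning to $x$ after playing $a$. Its loss exceeds that of $\pi$ by $m_{xa}A(x,a)$.

Since $q_t(x,a)=\pi(a|x)h_x/(1-\sum_b\pi(b|x)r_{xb})$, the weights $p(\pi^{xa})=q_t(x,a)/(|\mathcal X|m_{xa})$ sum to one. They satisfy

$$\mathbb E_pV=\langle q_t,\ell_t\rangle,\qquad\operatorname{Var}_pV\ge\frac\alpha{|\mathcal X|}\langle q_t,A^2\rangle .$$

Executing $p$ by Proposition 2 therefore costs at most $\langle q_t,\ell_t\rangle-\eta\langle q_t,A^2\rangle$.

In the supremum in (6) we may replace $\ell_t$ by $A$. Dropping the flow constraints then bounds it by $\langle q_t,e^{-\eta A}-1+\eta A\rangle\le\eta^2\langle q_t,A^2\rangle$. The quadratic terms cancel, leaving $D(q^*\|q_1)/\eta\le L\log(|\mathcal X||\mathcal A|)/\eta$.

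(c) A tour reveals the expected loss of its policy exactly. Using an independent coin, accept the first tour of each policy with overall probability exactly $\kappa$.

To duel, order $\sigma$ and $\sigma'$ at random. Run the first policy, and switch to the second if its tour is accepted. If that policy's tour is accepted too, finish with the better of the two. The expected loss is $(V+V')/2-\kappa^2|V-V'|/2$. Set $Y=(V-V')/\kappa^2$ if both tours were accepted, and $Y=0$ otherwise. Then (3) holds with $B=2L/\kappa^4$, and (7) applies. $\square$

## 5 Conclusions and future work

**Comparison with previous results** For known MDPs with loops, the minimax bounds of Chen et al. [7] give $\widetilde O(L\sqrt T)$ and $\widetilde O(L\sqrt{|\mathcal X||\mathcal A|T})$ in our setting. Their protocol reveals losses only after the episode, so their learners are committed. By Theorem 1, no committed algorithm can improve the order $\sqrt T$ in any nontrivial MDP.

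With the step-by-step observations of [17], these rates become $O(1)$ and $O(\log T)$ as soon as every pair has some chance of moving to $x_0$. Unlike the logarithmic bounds of [11], this needs no assumption on the losses. The form of Theorem 1 recalls the classification of partial monitoring games [5], which also rests on neighbouring optimal actions. In that classification, every nontrivial game has regret at least of order $\sqrt T$.

**Lower bounds** The following limits are proved in the supplementary material. The constant in (a) is absolute.

**Proposition 3.**

*(a) For all $\rho\in(0,1/2]$, $L\ge8$ and $n\ge3$, there is an MDP with these values of $\rho$ and $L$, with $3n+1$ states and two actions, whose full information minimax regret is $\Omega(L\min\{\sqrt T,|\mathcal X|/\rho\})$ for every $T$.*

*(b) If some label $i$ has $\min_Kz(i)=0<\max_Kz(i)$, the bandit minimax regret is $\Omega(\log T)$. This holds whenever $\phi$ is injective and $|\mathcal A|\ge2$.*

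*(c) For every $n$ divisible by 4, there is an MDP with $n+2$ states, two actions, $L=8/3$ and $\rho=1/4$ whose bandit minimax regret is at least $\sqrt T/96$ for all $T\le2^{n/2}/8$.*

Part (a), Theorem 2(a) and the $\widetilde O(L\sqrt T)$ bound together determine the worst-case full information regret over this class of MDPs. It is $L\min\{\sqrt T,|\mathcal X|/\rho\}$ up to logarithmic factors.

Part (c) shows that the constant in front of $\log T$ must sometimes be exponential, so $\kappa$ cannot be replaced by $\rho$ in Theorem 2(c). In the same MDP, the full information regret is at most $15(n+2)$.

**Committed vs. reactive learners** A reactive learner uses information that the comparator ignores, and we make no claim about competing with reactive strategies. We have also relied on known transitions and on expected episode lengths that the learner cannot influence. Removing either assumption is open.

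The method of Theorem 2(b) adds only linear systems and polymatroid decompositions to the O-REPS update, and both take polynomial time [10]. We do not know an efficient implementation of Theorem 2(a), or the complexity of deciding which row of Theorem 1 contains a given MDP.

## Supplementary Material

*Proof of Proposition 3(a).* From $x_0$ the learner moves to a uniformly random context $i\in\{1,\dots,n\}$. There, action $a\in\{1,2\}$ leads to the state $(i,a)$. That state is left with probability $1/m$ per step, where $m=(1-\rho)L-2\ge L/4$. On leaving, the learner returns to $x_0$ with probability $\rho$, and otherwise the episode ends. The expected episode length is $L$.

In each episode draw independent fair bits $b_i$. The loss is $b_i$ at $(i,1)$, it is $1-b_i$ at $(i,2)$, and it is zero elsewhere.

The $k$th excursion takes place with probability $\rho^{k-1}$. Its context is new in the episode with probability at least $1-(k-1)/n$, and in that case its expected loss is $m/2$. So every learner loses at least $\frac m{2(1-\rho)}(1-2\rho/n)$ per episode. The best policy picks the better action in each context in hindsight. Hence the expected regret is at least

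$$\frac m{2(1-\rho)}\left(\sqrt{T/2}-\frac{2\rho T}n\right).$$

This is at least $\frac L{16}\sqrt{T/2}$ for $T\le n^2/(32\rho^2)$. For larger $T$, pad the sequence with zero losses. $\square$

*Proof of Proposition 3(b).* Let $b=\max_Kz(i)$, and suppose that the regret is at most $R$ on all sequences. All labels other than $i$ have loss $1/2$. In the base sequence, label $i$ always has loss 1. In sequence $n\le T/4$, it has loss 1 up to episode $n$, loss 0 in episodes $n+1,\dots,4n$, and loss $1/2$ afterwards.

Let $p_n$ be the probability that label $i$ is played during episodes $n+1,\dots,4n$. This probability is the same for both sequences, since their feedback agrees until the label is played.

The expected number of plays in that window is at most $p_n(L+3nb)$. The regret on sequence $n$ is therefore at least $nb-p_n(L+3nb)/2$, which forces $p_n>1/2$ whenever $n>(4R+L)/b$.

On the base sequence, each play of label $i$ adds $1/2$ to the regret. The windows with $n=4^j$ are disjoint, so

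$$R\ge\frac14\log_4\frac{bT}{4R+L}-O(1).$$

It follows that $R=\Omega(\log T)$. $\square$

*Proof of Proposition 3(c).* At $x_0$, action 1 leads to a uniformly random state in $\{1,\dots,n\}$, and action 2 leads to state 0. From all these states the learner returns to $x_0$ with probability $1/4$, and otherwise the episode ends. The loss is 0 at $x_0$ and $1/2$ at state 0.

Under the null law, a uniformly random half of $\{1,\dots,n\}$ has loss 1 and the rest has loss 0, independently in each episode. Environment $+$ replaces this draw by all ones with probability $\varepsilon=1/(12\sqrt T)$. Environment $-$ replaces it by all zeros with the same probability.

Action 2 is optimal in every episode of environment $+$, and action 1 is optimal in every episode of environment $-$. The first action of an episode is independent of that episode's losses, and choosing the wrong one costs $\varepsilon/2$ in expectation. The two regrets therefore sum to at least $\varepsilon T(1-\tau)/2$, where $\tau$ is the total variation distance between the two interactions.

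To bound $\tau$, reveal in each episode the number $J$ of excursions, the $J$ states that action 1 would lead to, and their losses. The learner's feedback can be simulated from these data. Some episode has $J>n/4$ with probability at most $T4^{-n/4}\le1/8$, and we condition on the complement.

Under the null law, the revealed losses are all ones with probability at least $3^{-J}$, and likewise all zeros. The $\chi^2$ divergence of either environment from the null law is thus at most $\varepsilon^2\,\mathbb E3^J=9\varepsilon^2$ per episode. This also bounds the Kullback–Leibler divergence, so Pinsker's inequality gives

$$\tau\le2\sqrt{9T\varepsilon^2/2}+\frac18<\frac12.$$

One of the two regrets is therefore at least $\varepsilon T/8=\sqrt T/96$. $\square$
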